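# Weak collocation in the tails: one snapshot reveals high-dimensional stochastic dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregate data show where the members of a population are, but not how they move. Weak-form methods such as Weak Collocation Regression infer the dynamics by differentiating a dense series of snapshots in time, and their error bounds assume a rank condition. We prove that one snapshot suffices for a large class of nonlinear systems, in which every coordinate has a polynomial self-damping of degree at least three that outgrows the interactions. The interactions may be nonparametric, non-gradient and time dependent, and their graph is unknown. For every such system and every initial law, the distribution at one unknown positive time determines the drift at that time, relative to the noise levels. On a graph of bounded degree, the sample size for any fixed accuracy is of order $\log d$ in dimension $d$. For a polynomial dictionary we prove the rank condition with a dimension-free constant, and we give an algorithm whose cost is linear in the size of the dictionary. The key step is a dimension-free estimate showing that the temporal derivative in the weak form is negligible for kernels placed in the tails.

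## 1 Introduction

In single-cell biology and many other fields, an individual can be measured only once. The data are then independent samples from the marginal laws of a stochastic process, and the task is to find the stochastic differential equation (SDE) behind them. The Fokker–Planck equation gives one scalar relation for $d$ unknown drift components, and it contains a temporal derivative that a single snapshot does not show. In general the task is therefore ill posed [2].

Lu, Zeng, Jiang, Zhu and Hu [1] introduced Weak Collocation Regression (WCR). It tests the Fokker–Planck equation against Gaussian kernels and solves a sparse linear system. WCR recovers the drift $x_i-x_i^3$ in up to twenty dimensions, but it leaves three questions open. The error theorem assumes that the regression matrix has full column rank. The snapshots must be fairly dense in time. The dependence of the sample size on $d$ is not known.

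For marginals observed over a whole time interval, several uniqueness theorems exist. Lavenant *et al.* [3] treat gradient drifts with known noise. Guan *et al.* treat linear systems [4] and autonomous gradient systems with unknown diffusivity [5]. Yu and Li [6] treat general autonomous coefficients for a comeager set of initial densities. Nguyen and Malysheva [7] show that the circulation of an unrestricted time-dependent drift is invisible, and they recover autonomous drifts from several densities and their temporal derivatives.

For a single distribution, the closest results assume a steady state. Dettling *et al.* [8] treat linear drifts. Schwank and Drton prove nonparametric uniqueness when the graph is known and acyclic [9], or when it is known, has no 2-cycles and the density satisfies a concavity condition [10]. Graph recovery from logarithmically many observations is known for Gibbs measures such as the Ising model [11], and for linear SDEs observed along a trajectory [12].

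In this work we use the superlinear damping that is present in the main benchmarks of [1]. If the damping has degree $n$, the log-density has slope of order $R^n$ at distance $R$ along a coordinate axis. A kernel placed there multiplies the drift by $R^n$. We show that it multiplies the temporal derivative by at most $R^{n-1/4}$, whatever the dimension and the initial law. This has three consequences.

1. **One snapshot.** The law at one time determines $\mu_i/D_i$ at that time, where $\mu_i$ is the drift and $D_i$ the diffusivity of coordinate $i$ (Theorem 1). No stationarity, autonomy, gradient structure, genericity or knowledge of the graph is needed.
2. **High dimension.** Accuracy $\varepsilon$ takes $\exp(\varepsilon^{-\Theta(1)})\log d$ samples in the nonparametric class. We prove both the upper and the lower bound (Theorem 2).
3. **A proved rank condition.** For a polynomial dictionary and isotropic noise, the regression matrix is well conditioned on sparse vectors at every single snapshot. This gives a polynomial-time algorithm, and the error rate of [1] for the drift with only a factor $\sqrt{\log d}$ for the dimension (Theorem 3).

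Several ideas are borrowed. The regression framework is from [1], and the steady-state weak form is used in [13]. The loss of memory under superlinear damping is the phenomenon behind intrinsic ultracontractivity [14]. Our gradient bound uses Bernstein's maximum principle method, as in [15]. Convolution-stable weights come from Lieb–Robinson bounds [16], and the solver is iterative hard thresholding [17]. Extreme observations have been used for causal discovery in static heavy-tailed models [18].

## 2 Methodology

We consider the SDE
$$
dX_{t,i}=\mu_i(t,X_t)\,dt+\sqrt{2D_i}\,dW_{t,i},\qquad \mu_i(t,x)=-a_ix_i^n+g_i(t,x),\qquad 1\le i\le d, \tag{1}
$$
with an arbitrary initial law. We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $x_S=(x_k)_{k\in S}$.

**Assumption 1.** Let $n\ge3$ be odd, $s\ge2$ and $\Lambda\ge1$.

1. The constants $a_i,D_i$ lie in $[\Lambda^{-1},\Lambda]$. In the *isotropic regime*, all $D_i$ equal one number $D$, and we set $m=n-1$. In the *anisotropic regime*, the $D_i$ may differ, and we set $m=(n-1)/2$.
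2. Each $g_i$ is smooth and depends on $x$ only through $x_{\Gamma_i}$, where $i\in\Gamma_i$ and $|\Gamma_i|\le s$. Each index lies in at most $s$ of the sets $\Gamma_i$.
3. We have $|g_i(t,0)|\le\Lambda$, $\ |\nabla g_i|+|\nabla^2g_i|\le\Lambda\langle x_{\Gamma_i}\rangle^{m-1}$ and $|\partial_tg_i|\le\Lambda\langle x_{\Gamma_i}\rangle^{n-2}$.
4. When its other arguments are fixed, $g_i$ is a polynomial in $x_i$.

In a fixed dimension one may take $s\ge d$, so sparsity is then no restriction. The solution does not explode, since $|x|^2$ is a Lyapunov function.

The data are $N$ independent samples from the density $p_t$ of $X_t$ at one time $t\ge t_0$, where $t_0\in(0,1]$. The observer knows only $n,s,\Lambda,t_0$ and the regime. **The positive constants $C,c,R_*$, and those in $O(\cdot)$, depend only on these quantities.** Any further dependence is shown by a subscript. Our target is
$$
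\beta_i=\mu_i(t,\cdot)/D_i,
$$
and we put $b_i=a_i/D_i$. With $L$ the generator, the weak form of the Fokker–Planck equation reads
$$
\frac{d}{dt}\mathbb E\,\psi(X_t)=\mathbb E\,L\psi=\sum_kD_k\,\mathbb E\big(\partial_k^2\psi+\beta_k\partial_k\psi\big). \tag{2}
$$
Expectations are taken under $p_t$ unless stated otherwise.

### 2.1 Bound the score uniformly in the dimension

Write $i\sim k$ if $i$ and $k$ lie in a common set $\Gamma_l$. Each $i$ has at most $s^2$ such neighbours. Define
$$
P_{ik}=\frac{\mathbf 1_{k\sim i}}{2\,\#\{l:l\sim i\}}+\frac1{2d},\qquad 
\omega=c_0\sum_{j\ge0}\frac{P^j}{(j+1)^2},\qquad 
M_i^{(a)}(x)=\sum_k\omega_{ik}\langle x_k\rangle^a,
$$
where $1/c_0=\sum_{j\ge0}(j+1)^{-2}$. The matrix $\omega$ is stochastic, so $M_i^{(a)}$ is a local average around $i$. These weights occur only in the proofs.

**Lemma 1.** For every $\tau\ge t_0/2$ and all $i,x$,
$$
|\partial_i\log p_\tau(x)+b_ix_i^n|\le CM_i^{(m)}(x).
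$$

**Lemma 2.** Let $p^S$ be the marginal of $p_t$ on a set $S$ with $|S|\le3s+2n$. If $R\ge1$ and $|x_S|_\infty\le2R$, then for $l\notin S$, $k\in S$ and $q>0$,
$$
\mathbb E\big(|X_l|^q\mid X_S=x_S\big)\le C_qR^{qm/n},\qquad |\partial_k\log p^S(x_S)+b_kx_k^n|\le CR^m.
$$
Moreover, $e^{-C\langle x_S\rangle^{n+1}}\le p^S(x_S)\le Ce^{-c|x_S|^{n+1}}$ everywhere.

### 2.2 Remove the temporal derivative

The next estimate replaces the time stepping of WCR. Its useful feature is the factor $\langle X_k\rangle^{-1/2}$.

**Lemma 3.** If $\psi$ and all its derivatives are bounded, then
$$
|\mathbb E\,L\psi|\le C\sum_k\mathbb E\Big(M_k^{(1/4)}\,\langle X_k\rangle^{-1/2}\,|\partial_k\psi|\Big).
$$

Fix once and for all a nonzero function $\chi\ge0$ in $C_c^\infty((-1,1))$. For a scale $R\ge1$, a set $S$ with $|S|\le\max(2s,n)$ and a centre $\rho\in[-R,R]^S$, define the kernel
$$
\psi_{S,\rho}(x)=\prod_{k\in S}\chi\big(\lambda_k(x_k-\rho_k)\big),\qquad\lambda_k=|\rho_k|^n+R^m.
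$$
We write $[F]_\psi=\mathbb EF/\mathbb E\psi$.

**Lemma 4.** For $\psi=\psi_{S,\rho}$ and $k\in S$, we have $\mathbb E\psi\ge e^{-CR^{n+1}}$ and
$$
[\,|\partial_k\psi|\,]_\psi\le C\lambda_k,\qquad[\partial_k\psi]_\psi=b_k\rho_k^n+O(R^{n-1}),\qquad|[L\psi]_\psi|\le CR^{n-1/4}.
$$

Lemmas 1–4 are proved in Appendix A.

### 2.3 Recover the drift from one snapshot

Let $\mathcal B$ be the class of smooth fields with components $\tilde\beta_i=-\tilde b_ix_i^n+h_i$ of the following kind. The function $h_i$ is a polynomial in $x_i$ and depends only on a set $\tilde\Gamma_i\ni i$ of at most $s$ coordinates. In addition,
$$
|\tilde b_i|\le\Lambda^2,\qquad|h_i(0)|\le\Lambda^2,\qquad|\nabla h_i|\le\Lambda^2\langle x_{\tilde\Gamma_i}\rangle^{m-1}.
$$
Then $\beta\in\mathcal B$.

Let $Y=\{\frac12+\frac j{4n}:0\le j\le2n\}$. The collocation set $\mathcal K(R)$ consists of the pairs $(i,\psi_{S,\rho})$ with
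$$
i\in S,\qquad|S|\le2s,\qquad\rho_i\in RY,\qquad\rho_k\in R^{-m}\mathbb Z\cap[-R^{m/n},R^{m/n}]\quad(k\ne i).
$$
Put $r_k(\tilde\beta,\psi)=R^{-n}[\partial_k^2\psi+\tilde\beta_k\partial_k\psi]_\psi$ and
$$
\mathcal E_R(\tilde\beta)=\max_{(i,\psi)\in\mathcal K(R)}
\begin{cases}\big|\sum_{k\in S}r_k(\tilde\beta,\psi)\big|&\text{in the isotropic regime},\\ |r_i(\tilde\beta,\psi)|&\text{in the anisotropic regime}.\end{cases}
$$
We combine a fixed number of scales. Let $J$ be the least integer with $(1-1/n)^J\le1/(2n)$, and let $\kappa=\frac14(1-1/n)^J$. Set
$$
R_0=R,\qquad R_{j+1}=\tfrac12R_j^{1-1/n},\qquad\mathcal E(\tilde\beta)=\max_{0\le j<J}R_j^{1/4}\,\mathcal E_{R_j}(\tilde\beta).
$$
The loss $\mathcal E$ depends on the system only through the snapshot $p_t$.

**Proposition 1.** For $R\ge R_*$ we have $\mathcal E(\beta)\le C$, and every $\tilde\beta\in\mathcal B$ satisfies
$$
\max_i\sup_{|x|_\infty\le R^\kappa}|\tilde\beta_i(x)-\beta_i(x)|\le C\big(1+\mathcal E(\tilde\beta)\big)R^{-\kappa}.
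$$

**Theorem 1.** Let two systems satisfy Assumption 1 with the same $n$ and in the same regime. Their initial laws, graphs and diffusivities may differ. If $p_t=\tilde p_{\tilde t}$ for some $t,\tilde t>0$, then
$$
\frac{\mu_i(t,x)}{D_i}=\frac{\tilde\mu_i(\tilde t,x)}{\tilde D_i}\qquad\text{for all }i\text{ and all }x\in\mathbb R^d.
$$

*Proof.* Choose $s,\Lambda,t_0$ valid for both systems. The two systems define the same loss, so Proposition 1 for the second gives $\mathcal E(\tilde\beta)\le C$ for all large $R$. Now apply Proposition 1 to the first and let $R\to\infty$. ∎

**Remark 1.** Suppose that the marginals are known on $[0,T]$ and that no coordinate has a constant marginal. Theorem 1 gives $\beta$ at every time. Equation (2) with $\psi=\psi(x_i)$ then gives each $D_i$. Thus the marginals determine the law of the trajectories, even though the drift is non-gradient and time dependent.

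For estimation, replace the expectations in $\mathcal E$ by sample means. Let $\hat\beta$ minimize the resulting loss $\hat{\mathcal E}$ over $\mathcal B$, up to an additive error of 1. Here and below, the output is arbitrary if an empirical denominator vanishes.

**Theorem 2.**

(a) Let $\varepsilon,\delta\in(0,\frac12]$ and $R=(C/\varepsilon)^{1/\kappa}$. If $N\ge\exp(\varepsilon^{-C})\log(2d/\delta)$, then with probability at least $1-\delta$,
$$
\max_i\sup_{|x|_\infty\le1/\varepsilon}|\hat\beta_i(x)-\beta_i(x)|\le\varepsilon.
$$

(b) Let $d\ge16$, $\Lambda\ge\Lambda_0(n)$ and $\varepsilon\le\varepsilon_0(n)$. Suppose an estimator has error at most $\varepsilon$ on $[-1,1]^d$ with probability at least $2/3$, for every system in one of the regimes and every initial law. Then $N\ge e^{c/\varepsilon}\log d$.

Proposition 1 and Theorem 2 are proved in Appendix B. If varying any one parent of $i$ can change $\beta_i$ by more than $4\varepsilon$ within the cube, then thresholding the changes of $\hat\beta_i$ at $2\varepsilon$ recovers the directed graph exactly.

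### 2.4 Solve a sparse linear system

We now take the isotropic regime and a polynomial dictionary, as in WCR. Suppose that
$$
\beta_i(x)=\sum_{\alpha\in\mathcal D_i}\zeta_{i\alpha}x^\alpha,\qquad\mathcal D_i=\{\alpha:|\alpha|\le n-1\}\cup\{ne_i\}, \tag{3}
$$
with at most $s$ nonzero coefficients in each block $i$. Let $\theta_{i\alpha}=R^{|\alpha|}\zeta_{i\alpha}$.

We build one equation for each pair $(i,\alpha)$. Take $S=\{i\}\cup\operatorname{supp}\alpha$ and $\psi_y=\psi_{S,Ry}$ for $y\in Y^S$. Lagrange interpolation gives bounded weights $c_y$ such that $\sum_yc_yQ(y)$ is the coefficient of $y_i^ny^\alpha$ in $Q$, whenever $Q$ has degree at most $2n$ in each variable. Define
$$
\mathbf A_{i\alpha,k\gamma}=R^{-n}\sum_yc_y\big[(x/R)^\gamma\partial_k\psi_y\big]_{\psi_y},\qquad
\mathbf b_{i\alpha}=-R^{-n}\sum_yc_y[\Delta\psi_y]_{\psi_y}.
$$
Then (2) gives
$$
\mathbf A\theta=\mathbf b+\mathbf r,\qquad\mathbf r_{i\alpha}=D^{-1}R^{-n}\sum_yc_y[L\psi_y]_{\psi_y}. \tag{4}
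$$

> **Algorithm 1. Tail collocation regression.**
>
> 1. Define $\hat{\mathbf A}$ and $\hat{\mathbf b}$ by sample means. Let $\hat{\mathbf A}_0$ be the diagonal part of $\hat{\mathbf A}$.
> 2. Start from $\hat\theta=0$. Repeat $\lceil\log_2N\rceil$ times the update $\hat\theta\leftarrow H_s\big(\hat\theta+\hat{\mathbf A}_0^{-1}(\hat{\mathbf b}-\hat{\mathbf A}\hat\theta)\big)$, where $H_s$ keeps the $s$ entries of largest modulus in each block.
> 3. Return $\hat\zeta_{i\alpha}=R^{-|\alpha|}\hat\theta_{i\alpha}$.

**Theorem 3.** Assume (3). Let $R\ge R_*$ and $\sigma_N=\sqrt{\log(2d/\delta)/N}$.

(a) Every $\xi$ with at most $2s$ nonzero entries per block satisfies $\|\mathbf A\xi\|_\infty\ge\|\xi\|_\infty/(2\Lambda^2)$.

(b) Algorithm 1 takes $O(d^nN\log N)$ operations. If $\sigma_N\le e^{-CR^{n+1}}$, then with probability at least $1-\delta$,
$$
\|\hat\zeta-\zeta\|_\infty\le CR^{-1/4}+e^{CR^{n+1}}\sigma_N.
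$$

(c) Let the system be autonomous, $R=R_*$ and $\sigma_N\le c$. If the snapshot is stationary, the bound in (b) improves to $C\sigma_N$. Suppose instead that $D$ is known and that $N$ samples are given at each of the times $t,t+\Delta t,\dots,t+q\Delta t$, with $\Delta t\le1$. Then adding a finite-difference estimate of $\mathbf r$ to $\hat{\mathbf b}$ gives the bound $C_q(\sigma_N/\Delta t+\Delta t^q)$.

The proof is in Appendix C.

**Remark 2.** In a fixed dimension, take $s$ at least as large as each block of the dictionary. Part (a) then shows that no nonzero field $v$ of the form (3) has $\nabla\cdot(vp_t)=0$. Convolution with a Gaussian is injective. So for the Gaussian kernels of [1], with a fixed width, the drift columns at time $t$ are linearly independent analytic functions of the centre. They therefore have full rank for almost every choice of centres, as soon as there are as many centres as columns.

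## 3 Examples

The first example shows the scope of the theorems. The others show why the main hypotheses are needed.

**(I) Networks of double wells.** Let $\mu_i=x_i-x_i^3+h_i$, where $h_i$ is a smooth function of time and of the other coordinates, on a graph of bounded degree. Suppose that $h_i(t,0)$, $\nabla h_i$ and $\nabla^2h_i$ are bounded and that $\partial_th_i$ grows at most linearly. Then Assumption 1 holds with unknown and unequal noise levels, and any feedback cycles are allowed. With isotropic noise, time-independent quadratic interactions may be added. The case $h_i=0$ is the high-dimensional benchmark of [1]. Its quintic benchmark is covered with $n=5$.

**(II) Interactions of degree $n$.** Let $d=2$, $D=1$ and $\pi\propto\exp\big(-(x_1^{n+1}+x_2^{n+1})/(n+1)\big)$. The drift $(-x_1^n+\lambda x_2^n,\,-x_2^n-\lambda x_1^n)$ preserves $\pi$ for every $\lambda$. This is the usual invisible rotation; see [10]. Hence the degree $n-1$ in the isotropic regime cannot be raised to $n$.

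**(III) Linear damping.** Fix $t$, and start $dX=(\lambda-X)\,d\tau+\sqrt2\,dW$ at $X_0=\lambda(1-e^t)$. The law of $X_t$ does not depend on $\lambda$. So one snapshot fails for $n=1$.

**(IV) Free dependence on the own variable.** For $\varphi\in C_c^\infty(\mathbb R^2)$, adding $\pi^{-1}(\partial_2\varphi,-\partial_1\varphi)$ to $(-x_1^n,-x_2^n)$ preserves $\pi$. So item 4 of Assumption 1 cannot simply be dropped.

**(V) The unit of time.** In an uncoupled stationary system, each pair $(\mu_i,D_i)$ can be multiplied by its own constant. So only the ratios $\mu_i/D_i$ can be recovered in general.

## 4 Conclusion

When a superlinear self-damping dominates the interactions, the tails of a single snapshot determine the current drift relative to the noise. This holds for every initial law, and the sample size at fixed accuracy grows like $\log d$. For these systems it answers the three questions left by [1].

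In comparison with [3–7], no temporal information is used. In comparison with [8–10], the snapshot may be transient, the graph is unknown and 2-cycles are allowed. The hypotheses are not nested, since those papers also cover drifts without superlinear damping.

The results have limits. The estimators use rare observations and our constants are large, so we make no claim about practical sample sizes. Theorem 2(b) shows that an exponential cost in $1/\varepsilon$ is unavoidable in the nonparametric class, but we do not find its exact exponent. We also leave open the best rate for an autonomous polynomial system from one transient snapshot, and the cases of correlated or state-dependent noise.

# Appendix

## A Estimates for the Fokker–Planck equation

We use standard facts about non-explosive diffusions with smooth drift and constant nondegenerate noise. At positive times the law has a smooth positive density, and it depends weakly continuously on the initial law. The Girsanov and Feynman–Kac formulas and the local Schauder estimates apply. Constants $C_d,c_d$ serve only to justify limits and integrations by parts.

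Write $f_k=-a_kx_k^n$. In the sum $\sum_{j'+j''=j}(j'+1)^{-2}(j''+1)^{-2}$, one of $j'+1$ and $j''+1$ is at least $(j+2)/2$. The sum is therefore at most $8c_0^{-1}(j+2)^{-2}$, and so $\omega^2\le8\omega$ entrywise. Also $\omega_{ik}\ge c$ for $k\sim i$. Together with Chebyshev's sum inequality, this gives, for $a,b\ge0$,
$$
M_i^{(a)}M_i^{(b)}\le M_i^{(a+b)},\qquad\sum_k\omega_{ik}M_k^{(a)}\le8M_i^{(a)},\qquad\langle x_k\rangle^a+M_k^{(a)}\le CM_i^{(a)}\quad(k\sim i). \tag{5}
$$
In particular, if $i\in\Gamma_k$, then $|g_k|\le CM_i^{(m)}$ and $|\nabla g_k|+|\nabla^2g_k|\le CM_i^{(m-1)}$. For fixed $a<b$ and any $\eta>0$ we also have $M_i^{(a)}\le\eta M_i^{(b)}+C_\eta$.

Fix a smooth odd function $T$ with $0\le T'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $T_\ell(r)=\ell\,T(r/\ell)$.

### Proof of Lemma 1

By restarting the process at time $\tau-t_0/2$, it suffices to prove the bound at time $t_0/2$ for every initial law. In this proof $t$ ranges over $(0,1]$.

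**Step 1: Reduce to a bounded gradient.** Let $H=\sum_kb_kx_k^{n+1}/(n+1)$ and $\pi\propto e^{-H}$. The process $Z$ with drift $f$ is reversible for $\pi$. Assume for now that $p_0=u_0\pi$, where $u_0$ is a positive constant plus a nonnegative function in $C_c^\infty$. Put
$$
V=-\sum_k(\partial_kg_k+f_kg_k/D_k),\qquad\text{so that}\qquad|\partial_iV|\le CM_i^{(n+m-1)}.
$$
The Girsanov density of (1) relative to $Z$ has logarithm
$$
\sum_k\frac1{2D_k}\int_0^tg_k\circ dZ_k+\frac12\int_0^tV\,dr-\sum_k\frac1{4D_k}\int_0^tg_k^2\,dr,
$$
where $\circ$ denotes the Stratonovich integral. Time reversal changes the sign of the first term only. Replacing $g$ by $-g$ changes the signs of the first two terms. Hence $p_t=u(t,\cdot)\pi$, where
$$
u(t,x)=\mathbb E_x\Big(u_0(\bar X_t)\exp\int_0^tV(t-r,\bar X_r)\,dr\Big) \tag{6}
$$
and $\bar X$ has drift $f-g(t-r,\cdot)$ and the noise of (1).

Compose $g$ and $V$ with $T_\ell$ in every space coordinate, and let $u^\ell$ be the corresponding function (6). The bounds above on $g$, $\nabla g$ and $\nabla V$ persist, uniformly in $\ell$. The drift is now one-sided Lipschitz, and the potential and $\log u_0$ are bounded and Lipschitz. Running (6) from two points with the same Brownian motion shows that $\log u^\ell$ is Lipschitz in $x$, uniformly for $t\le1$.

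Keep the names $g,V$ for the truncated functions. The function $u^\ell$ solves
$$
\partial_tu^\ell=\sum_k\big(D_k\partial_k^2u^\ell+(f_k-g_k)\partial_ku^\ell\big)+Vu^\ell.
$$
So the bounded functions $w_i=\partial_i\log u^\ell$ satisfy
$$
(\partial_t-\mathcal L-f_i')w_i=\partial_iV-\sum_k(\partial_ig_k)w_k,\qquad
\mathcal L=\sum_k\big(D_k\partial_k^2+(f_k-g_k+2D_kw_k)\partial_k\big). \tag{7}
$$

**Step 2: Construct a barrier.** Put $\phi(r)=3-\arctan r\in[1,5]$, $\nu=(n-1)/(n+1)$ and $A=(A_0/t)^{1/\nu}$. We claim that for suitable constants $A_0,B\ge1$,
$$
\pm w_i<\Phi_i^\pm:=A\,\phi(\pm x_i)+BM_i^{(m)}.
$$
The barriers tend to infinity as $t\to0$. They also do so as $|x|\to\infty$, because all $\omega_{ik}$ are positive. If the claim fails, there is therefore a first time at which equality holds, at some point and for some index $i$. We treat the sign $+$; the other follows by the reflection $x\mapsto-x$.

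Write $\Phi=\Phi_i^+$. At this point $w_i=\Phi$, $\ (\partial_t-\mathcal L)(w_i-\Phi)\ge0$, and $|w_k|\le5A+BM_k^{(m)}$ for all $k$. With $Q=AM_i^{(m-1)}+BM_i^{(2m-1)}$, equations (5) and (7) give
$$
(\partial_t-\mathcal L-f_i')\Phi\le CM_i^{(n+m-1)}+CQ. \tag{8}
$$

We now bound the left side from below. For large $B$ we have $|g_i|\le D_i\Phi$. Use also $\phi'=-\langle r\rangle^{-2}$, $|\phi''|\le1$ and $A\le A\phi\le\Phi$. Then
$$
(\partial_t-\mathcal L)(A\phi)-f_i'\Phi\ge\Phi\Big(-\frac{A^\nu}{\nu A_0}-C\langle x_i\rangle^{n-2}+\frac{D_iA}{\langle x_i\rangle^2}+na_ix_i^{n-1}\Big)\ge cA^{1+\nu}
$$
for large $A_0$. The last step uses $\langle r\rangle^{n-1}+A\langle r\rangle^{-2}\ge A^\nu$. Next, by (5),
$$
-\mathcal LM_i^{(m)}\ge\sum_k\omega_{ik}\Big(c\langle x_k\rangle^{n+m-1}-C\langle x_k\rangle^{m-1}\big(A+BM_k^{(m)}\big)\Big)\ge cM_i^{(n+m-1)}-CQ.
$$
Fix $B$ large enough that (8) and these two bounds imply
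$$
cA^{1+\nu}+M_i^{(n+m-1)}\le CBQ.
$$
Young's inequality, applied to each term of the averages, gives
$$
CBQ\le M_i^{(n+m-1)}+C_BA^{1+(m-1)/n}.
$$
Since $(m-1)/n\le(n-2)/n<\nu$, this is a contradiction for large $A_0$. The claim follows, with $A_0$ and $B$ independent of $d$, $\ell$ and $u_0$.

**Step 3: Remove the approximations.** The generator of the truncated process $\bar X$ maps $e^{H/2}$ to at most $(C_d-c_d|x|^{2n})e^{H/2}$, uniformly in $\ell$. So $\mathbb E_x\exp\big(c_d\int_0^t|\bar X_r|^{2n}dr\big)$ is bounded in $\ell$. Since $|V|\le C_d\langle x\rangle^{2n-1}$, the integrands in (6) are uniformly integrable. On each path they equal the untruncated integrand for large $\ell$. Thus $u^\ell\to u$ pointwise.

The bound of Step 2, integrated along coordinate segments, passes to this limit. At time $t_0/2$ we obtain
$$
|\partial_ip+b_ix_i^np|\le CM_i^{(m)}p.
$$
This is a pair of linear inequalities between distributions, so it survives weak limits of $p$. The initial laws of Step 1 are weakly dense, which completes the proof. ∎

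Integrating Lemma 1 along segments and normalizing gives $p_\tau\le C_de^{-c_d|x|^{n+1}}$ for $\tau\ge t_0/2$. This justifies the integrations by parts below.

### Proof of Lemma 2

Condition on $X_S=x_S$. For $l\notin S$ and even $q\ge2$, integration by parts in $x_l$ and Lemma 1 give
$$
b_l\,\mathbb EX_l^{q+n-1}\le(q-1)\,\mathbb EX_l^{q-2}+C\,\mathbb E\big(|X_l|^{q-1}M_l^{(m)}\big).
$$
Let $K$ be the largest conditional $L^{q+n-1}$ norm of $X_l$ over $l\notin S$. Since $\omega$ is stochastic, the inequalities of Hölder and Minkowski give
$$
K^{q+n-1}\le C_qK^{q-2}+CK^{q-1}(R+K)^m.
$$
As $m<n$, it follows that $K\le C_qR^{m/n}$. This proves the first bound for all exponents.

Consequently $\mathbb E(M_k^{(a)}\mid X_S=x_S)\le C_aR^a$ for every $k$. The second bound follows from Lemma 1 and the identity $\partial_k\log p^S=\mathbb E(\partial_k\log p_t\mid X_S)$. Integrating it from the origin gives
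$$
\log p^S(x_S)=\log p^S(0)-\sum_{k\in S}\frac{b_kx_k^{n+1}}{n+1}+O(\langle x_S\rangle^n).
$$
Normalization forces $|\log p^S(0)|\le C$. ∎

### Proof of Lemma 3

**Step 1: Move the derivative to an earlier time.** For $\tau\in[t-t_0/2,t]$, let $u(\tau,x)=\mathbb E(\psi(X_t)\mid X_\tau=x)$. This function is bounded and smooth, and it solves $(\partial_\tau+L)u=0$. Schauder estimates on cylinders of radius $\langle x\rangle^{-n}$, valid up to the terminal time, show that $\nabla u$ and $\nabla^2u$ grow at most polynomially.

For a family $\Phi=(\Phi_k(x))_k$, define
$$
I[\Phi](\tau)=\sum_k\int\Phi_k\,|\partial_ku|\,p_\tau\,dx.
$$
We have $(\partial_\tau+L)Lu=\partial_\tau g\cdot\nabla u$. Moreover,
$$
\int Lu\;p_\tau\,dx=\sum_k\int(\mu_k-D_k\partial_k\log p_\tau)\,\partial_ku\;p_\tau\,dx.
$$
Itô's formula for $Lu$, Lemma 1 and the bound on $\partial_tg$ therefore give, for each $\tau$,
$$
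|\mathbb E\,L\psi|\le C\,I[M^{(n-1)}](\tau)+C\int_\tau^tI[M^{(n-2)}](\tau')\,d\tau'. \tag{9}
$$

**Step 2: Derive a differential inequality.** Let $\mathcal L$ be the operator in (7), now with the untruncated $g$ and $w_k=\partial_k\log p_\tau+b_kx_k^n$. By Lemma 1, its drift is $f_k+O(M_k^{(n-1)})$. For $\Phi_k$ independent of time, the Fokker–Planck equation gives
$$
(\partial_\tau-L^*)(\Phi_kp_\tau)=-p_\tau\,\mathcal L\Phi_k.
$$
Differentiating the equation for $u$ and applying Kato's inequality gives, in distributions,
$$
(\partial_\tau+L)|\partial_ku|\ge-f_k'\,|\partial_ku|-\sum_l|\partial_kg_l|\,|\partial_lu|.
$$
Let the $\Phi_k\ge0$ be smooth, with derivatives of polynomial growth. Test the last inequality against $\Phi_kp_\tau$ times a spatial cutoff, remove the cutoff, and sum over $k$. We get
$$
\frac d{d\tau}I[\Phi]\ge I[\mathcal T\Phi],\qquad(\mathcal T\Phi)_k=-\mathcal L\Phi_k-f_k'\Phi_k-\sum_l|\partial_lg_k|\,\Phi_l. \tag{10}
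$$

**Step 3: Choose two weights.** For $a\in\{\frac14,1\}$, the function $\langle r\rangle^a$ has bounded first and second derivatives. Hence (5) gives
$$
-\mathcal LM_k^{(a)}\ge cM_k^{(n-1+a)}-CM_k^{(n-1)}.
$$
Since $-f_k'\ge0$ and $\sum_l|\partial_lg_k|M_l^{(1)}\le CM_k^{(n-1)}$, we obtain
$$
\mathcal TM^{(1)}\ge cM^{(n)}-CM^{(1)}. \tag{11}
$$

Next let $\vartheta(r)=(K^2+r^2)^{-1/4}$ with $K\ge1$, and put $\Psi_k=M_k^{(1/4)}\vartheta(x_k)$. We have
$$
|r\vartheta'|\le\vartheta/2,\qquad|\vartheta'|\le\vartheta/K,\qquad|\vartheta''|\le\vartheta,\qquad\sup\vartheta\le\langle r\rangle^{1/2}\vartheta(r).
$$
The first bound gives $-f_k\vartheta'-f_k'\vartheta\ge0$. The last gives $\sum_l|\partial_lg_k|\Psi_l\le C\vartheta(x_k)M_k^{(n-5/4)}$. By the product rule, with constants independent of $K$,
$$
(\mathcal T\Psi)_k\ge\vartheta(x_k)\Big((c-C/K)\,M_k^{(n-3/4)}-CM_k^{(n-1)}\Big).
$$
Fix $K$ large. Then $\vartheta(r)$ is comparable to $\langle r\rangle^{-1/2}$. By (5), $M_k^{(n-3/4)}\ge c\langle x_k\rangle^{1/2}M_k^{(n-5/4)}$. Thus
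$$
\mathcal T\Psi\ge cM^{(n-5/4)}-C\Psi. \tag{12}
$$

**Step 4: Integrate in time.** From (10), (12) and $I[\Psi]\ge0$ we get
$$
\int_{t-t_0/2}^tI[M^{(n-5/4)}]\,d\tau\le C\,I[\Psi](t).
$$
This bounds the integral in (9). Since $n-5/4\ge1$, it also yields a time $\tau_1\ge t-t_0/4$ with $I[M^{(1)}](\tau_1)\le CI[\Psi](t)$.

Now integrate (10) and (11) over $[t-t_0/2,\tau_1]$. This yields a time $\tau_2$ with $I[M^{(n)}](\tau_2)\le CI[\Psi](t)$. Taking $\tau=\tau_2$ in (9) gives $|\mathbb E\,L\psi|\le CI[\Psi](t)$, which is the assertion. ∎

### Proof of Lemma 4

On the box $\{|x_k-\rho_k|\le1/\lambda_k,\ k\in S\}$, Lemma 2 gives $|\partial_k\log p^S|\le C\lambda_k$. So $p^S$ varies there by a bounded factor, which gives the bound on $[\,|\partial_k\psi|\,]_\psi$. The lower bound on $p^S$ gives the bound on $\mathbb E\psi$.

Integration by parts gives $[\partial_k\psi]_\psi=-[\psi\,\partial_k\log p^S]_\psi=b_k\rho_k^n+O(R^{n-1})$. Finally, Lemmas 2 and 3 give
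$$
|[L\psi]_\psi|\le C\sum_{k\in S}R^{1/4}\langle\rho_k\rangle^{-1/2}\big(|\rho_k|^n+R^m\big)\le CR^{n-1/4}.\qquad∎
$$

## B Error analysis

### Proof of Proposition 1

**Step 1: Estimate the residual of the true drift.** By (2) and Lemma 4,
$$
\sum_{k\in S}D_k\,r_k(\beta,\psi)=O(R^{-1/4}).
$$
This gives $\mathcal E_R(\beta)\le CR^{-1/4}$ in the isotropic regime.

For $(i,\psi)\in\mathcal K(R)$ and $k\ne i$ we have $\lambda_k\le2R^m$. Lemmas 1, 2 and 4 then give
$$
|r_k(\beta,\psi)|=R^{-n}\big|[(\beta_k-\partial_k\log p_t)\,\partial_k\psi]_\psi\big|\le CR^{2m-n}.
$$
In the anisotropic regime this is $C/R$, so the same bound on $\mathcal E_R(\beta)$ holds. Applying it at each scale gives $\mathcal E(\beta)\le C$.

**Step 2: Estimate the error at one scale.** Let $v=\tilde\beta-\beta$ and $G(r)=\max_i\sup_{|x|_\infty\le r}|v_i(x)|$. Let $G^*(R)$ be the largest value of $|v_i(x)|$ over all $i$ and all $x$ with $|x_i|\le2R$ and $|x_k|\le R^{m/n}$ for $k\ne i$. We claim that, for large $R$,
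$$
G^*(R)\le C\,\mathcal E_R(\tilde\beta)+CR^{-1/4}+CR^{-1}G(2R), \tag{13}
$$
and that the last term is absent in the anisotropic regime.

Fix $i$ and take $S=\Gamma_i\cup\tilde\Gamma_i$, so that $v_i$ depends only on $x_S$. Fix grid values $\rho_k$ for $k\in S\setminus\{i\}$. Let $h(r)$ be $v_i$ at these values and at $x_i=r$. It is a polynomial of degree at most $n$. Choose $\rho_i\in RY$ to maximize $|h|$ on $RY$. Equivalence of norms on polynomials gives
$$
|h(r)|+R\,|h'(r)|\le C|h(\rho_i)|\qquad(|r|\le2R). \tag{14}
$$
For $k\ne i$ we have $|\partial_kv_i|\le CR^{m-1}$ on $[-2R,2R]^S$. So on the support of $\psi=\psi_{S,\rho}$,
$$
v_i=h(\rho_i)+O\big((1+|h(\rho_i)|)/R\big).
$$
Lemma 4 gives $cR^n\le[\partial_i\psi]_\psi\le[\,|\partial_i\psi|\,]_\psi\le CR^n$. Therefore
$$
|r_i(\tilde\beta,\psi)-r_i(\beta,\psi)|=R^{-n}\big|[v_i\,\partial_i\psi]_\psi\big|\ge c|h(\rho_i)|-C/R. \tag{15}
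$$

In the isotropic regime we must also bound the terms with $k\ne i$. The function $v_k$ involves at most $2s$ coordinates. Condition on a value of $X_S$ in the support of $\psi$. By Lemma 2, the probability that one of these coordinates exceeds $2R$ in modulus is at most $C_qR^{-q/n}$ for every $q$. The second moment of $v_k$ is at most $CR^{2n}$. By Cauchy–Schwarz, the conditional mean of $|v_k|$ is at most $G(2R)+C$. Hence
$$
|r_k(\tilde\beta,\psi)-r_k(\beta,\psi)|\le CR^{-1}\big(G(2R)+1\big).
$$

Together with (15) and Step 1, this bounds $|h(\rho_i)|$ by the right side of (13). By (14), the same bound holds for $|h|$ on $[-2R,2R]$. Moving the other coordinates off the grid costs at most $CR^{m-1}R^{-m}$. This proves (13).

**Step 3: Descend through the scales.** Put $E=1+\mathcal E(\tilde\beta)$. In the anisotropic regime, (13) gives $G(R^{m/n})\le CER^{-1/4}$, which is enough.

In the isotropic regime, start from the trivial bound $G(2R)\le CR^n$. Then (13) gives $G^*(R)\le CER^{n-1}$. Evaluating at $x=Re_i$ shows that $|\tilde b_i-b_i|\le CE/R$. Hence $G(2R)\le CER^{n-1}$.

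Since $2R_{j+1}=R_j^{m/n}$, inequality (13) at scale $R_j$ gives
$$
G(2R_{j+1})\le CER_j^{-1/4}+CR_j^{-1}G(2R_j).
$$
The choice of $J$ gives $\prod_{j<J}R_j\ge cR^{n-1/2}$. After $J$ steps,
$$
G(2R_J)\le CE\big(R_{J-1}^{-1/4}+R^{-1/2}\big)\le CER^{-\kappa}.
$$
Finally, $2R_J\ge R^\kappa$ for large $R$. ∎

### Proof of Theorem 2(a)

Every expectation in $\mathcal E$ is that of a function $F(x_U)$ of at most $3s$ coordinates, with $|F|+|\nabla F|\le CR^{3n}\langle x_U\rangle^n$. We bound the sampling error uniformly over such functions.

Fix $U$ and $\eta\in(0,\frac12)$. Divide $[-1/\eta,1/\eta]^U$ into at most $\eta^{-C}$ cells of side at most $\eta^{n+1}$. On each cell, $F$ oscillates by at most $CR^{3n}\eta$. Apply Hoeffding's inequality to each cell frequency, with accuracy a sufficiently high fixed power of $\eta$. Apply Bernstein's inequality to $\langle X_U\rangle^n\mathbf 1\{|X_U|_\infty>1/\eta\}$. By Lemma 2, this variable is sub-exponential with mean at most $C\eta$.

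There are at most $(d+1)^{3s}$ sets $U$. If $N\ge\eta^{-C}\log(2d/\delta)$, a union bound shows that with probability at least $1-\delta$, all sample means of all such $F$ are within $CR^{3n}\eta$ of their expectations.

The denominators are at least $e^{-CR^{n+1}}$. Choosing $\eta=e^{-C'R^{n+1}}$ with $C'$ large therefore gives $\sup_{\mathcal B}|\hat{\mathcal E}-\mathcal E|\le1$. Hence $\mathcal E(\hat\beta)\le\mathcal E(\beta)+3\le C$. Proposition 1 with $R=(C/\varepsilon)^{1/\kappa}$ completes the proof. ∎

### Proof of Theorem 2(b)

We truncate an invisible rotation. Let $D_i=1$, $U(r)=r^2/2+r^{n+1}/(n+1)$ and $\ell=\varepsilon^{-1/(n-1)}$. The reference system has drift $-U'(x_i)$. For each of $\lfloor d/2\rfloor$ disjoint pairs of coordinates, form an alternative system by adding, on that pair, the field
$$
v=2\varepsilon\big(U'(T_\ell(x_2)),\,-U'(T_\ell(x_1))\big).
$$
The first and second derivatives of $v$ are bounded in terms of $n$. So Assumption 1 holds in both regimes. Any two alternatives differ by at least $4\varepsilon$ somewhere on $[-1,1]^d$. We start each system from its stationary law.

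Let $H=U(x_1)+U(x_2)$, and let $p$ be the stationary density of the perturbed pair. Since $|v|\le2\varepsilon|\nabla H|$, we have $Le^{H/2}\le C-e^{H/2}$ for $\varepsilon\le1/8$. Hence $p$ exists and $\int e^{H/2}p\le C$.

Put $w=\log p+H$. Stationarity reads $\nabla\cdot\big(p(\nabla w-v)\big)=0$. Multiply by $w$, integrate, and use $\nabla\cdot v=0$:
$$
\int|\nabla w|^2p=\int(v\cdot\nabla w)\,p=\int(v\cdot\nabla H)\,p\le Ce^{-c\ell^{n+1}}.
$$
The last step holds because $v\cdot\nabla H$ vanishes on $[-\ell,\ell]^2$.

Since $\nabla^2H\ge I$, the Bakry–Émery logarithmic Sobolev inequality bounds the relative entropy of $p$ with respect to the normalized $e^{-H}$ by $\frac12\int|\nabla w|^2p$. Also $\ell^{n+1}\ge1/\varepsilon$. So each alternative has relative entropy at most $Ce^{-c/\varepsilon}$ with respect to the reference law.

An estimator with error at most $\varepsilon$ identifies the alternative. Fano's inequality then gives
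$$
CNe^{-c/\varepsilon}+\log2\ge\tfrac23\log\lfloor d/2\rfloor.
$$
For $d\ge16$ and small $\varepsilon$, this is the assertion. ∎

## C Analysis of the algorithm

### Proof of Theorem 3

**Step 1: Compute the matrix.** Fix a row $(i,\alpha)$ and its set $S$, so that $|S|\le n$. The entries with $k\notin S$ vanish. For $k\in S$, Lemmas 2 and 4 give
$$
R^{-n}\big[(x/R)^\gamma\partial_k\psi_y\big]_{\psi_y}=
\begin{cases}b_k\,y_k^ny^\gamma+O(R^{-1}),&\operatorname{supp}\gamma\subset S,\\ O(R^{-1/n}),&\text{otherwise}.\end{cases}
$$
In the monomial $y_k^ny^\gamma$ with $\gamma\in\mathcal D_k$, only $y_k$ has exponent at least $n$. So distinct pairs $(k,\gamma)$ give distinct monomials. By the choice of $c_y$,
$$
\mathbf A_{i\alpha,k\gamma}=b_i\,\mathbf 1\{(k,\gamma)=(i,\alpha)\}+O(R^{-1/n}). \tag{16}
$$
Each row meets at most $2ns$ nonzero entries of $\xi$, and $b_i\ge\Lambda^{-2}$. This proves (a).

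**Step 2: Estimate the sampling error.** The entries of $\hat{\mathbf A}$ and $\hat{\mathbf b}$ involve at most $Cd^{2n}$ sample means. By Lemma 2, each is the mean of a variable with sub-exponential norm at most $CR^{2n}$. Apply Bernstein's inequality and the lower bound on $\mathbb E\psi_y$. With probability at least $1-\delta$, all entries have error at most $\eta=e^{CR^{n+1}}\sigma_N$. The hypothesis on $\sigma_N$, with a large enough constant, ensures $\eta\le R^{-1/n}$. So (16) also holds for $\hat{\mathbf A}$.

**Step 3: Show that the iteration contracts.** For any vector $z$,
$$
\|H_s(z)-\theta\|_\infty\le2\|z-\theta\|_\infty.
$$
Indeed, suppose that an entry in the support of $\theta$ is discarded. Then some retained entry of the same block lies outside that support. So the discarded entry of $z$ has modulus at most $\|z-\theta\|_\infty$.

Let $\xi_j$ be the error after $j$ updates. It has at most $2s$ nonzero entries per block. The next argument of $H_s$ differs from $\theta$ by
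$$
(I-\hat{\mathbf A}_0^{-1}\hat{\mathbf A})\,\xi_j+\hat{\mathbf A}_0^{-1}(\hat{\mathbf b}-\hat{\mathbf A}\theta).
$$
Assumption 1 gives $\|\theta\|_\infty\le CR^n$. By (4) and (16),
$$
\|\xi_{j+1}\|_\infty\le CR^{-1/n}\|\xi_j\|_\infty+C\big(\|\mathbf r\|_\infty+R^n\eta\big).
$$
For $R\ge R_*$ the first factor is at most $\frac12$. Hence
$$
\|\hat\zeta-\zeta\|_\infty\le C\|\mathbf r\|_\infty+e^{CR^{n+1}}\sigma_N. \tag{17}
$$
Lemma 4 gives $\|\mathbf r\|_\infty\le CR^{-1/4}$, which proves the bound in (b).

There are $O(d^n)$ rows. In one update, a row needs only its diagonal entry and at most $ns$ entries on the current support. Each entry costs $O(N)$ operations. This gives the stated complexity.

**Step 4: Use temporal information when it is available.** At stationarity $\mathbf r=0$, and (17) gives the first part of (c).

For the second part, note that $\frac{d^{q+1}}{d\tau^{q+1}}\mathbb E\,\psi_y(X_\tau)=\mathbb E\,L^{q+1}\psi_y(X_\tau)$. The function $L^{q+1}\psi_y$ involves at most $C_q$ coordinates and has a polynomial bound independent of $d$. By Lemmas 1 and 2, its expectation is at most $C_q$ for all $\tau\ge t$.

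The one-sided difference of order $q$ therefore estimates $\mathbb E\,L\psi_y$ with bias at most $C_q\Delta t^q$. By Hoeffding's inequality and a union bound, its sampling error is at most $C_q\sigma_N/\Delta t$ for all kernels at once. Let $\hat{\mathbf r}$ be the resulting estimate of $\mathbf r$. With $\hat{\mathbf b}+\hat{\mathbf r}$ in place of $\hat{\mathbf b}$, the bound (17) holds with $\mathbf r-\hat{\mathbf r}$ in place of $\mathbf r$. This proves (c). ∎
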